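# A Short Convergence Proof for Modified Benders Decomposition Under Decision Dependent Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract—** Zhang, Liu, Su, Chen, Wang and Catalão showed that their modified Benders algorithm solves a two-stage robust problem with decision-dependent uncertainty, to any positive tolerance, in $O(p+q)$ iterations. Here $p$ and $q$ count the vertices of two dual polyhedra. This note derives their theorem from linear programming duality and one inequality. The proof adapts the classical cutting-plane argument, uses no induction, and treats feasibility and optimality cuts together. As in the original, the uncertainty and recourse sets are bounded, an optimum exists, the big-$M$ constant is large enough, each master problem is solved exactly, and the sub-problems return vertex multipliers. Under these conditions the proof gives the bound $p+q$, and an example attains it. A second example shows that the $O(p+q)$ bound fails without the vertex rule.

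**Index Terms—** Benders decomposition, decision-dependent uncertainty, finite convergence, robust optimization (RO).

## I. INTRODUCTION

### A. Background

In two-stage robust optimization (RO), a first decision is fixed, an adversary selects a scenario, and a recourse decision follows. Under decision-dependent uncertainty (DDU), the first decision also determines which scenarios are available. A cut built from one scenario can therefore become invalid when the decision changes.

Zhang *et al.* [1] avoid this difficulty by storing only dual multipliers and letting each cut range over the current uncertainty set. Their main theorem [1, Theorem 1] states that the resulting algorithm finds a robust feasible, $\varepsilon$-optimal decision in a number of iterations linear in the number of dual vertices. The subject of this note is the proof of that theorem.

### B. Literature Review

The relevant work falls into two groups.

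*1) Classical Benders Decomposition:* Finite convergence by exhausting a finite family of dual cuts goes back to Benders [2]; see also Geoffrion [3]. The textbook argument observes that a cut violated by the current master solution cannot already belong to the master problem [4, Ch. 6]. Fischetti *et al.* [5] and Hosseini and Turner [6] view both kinds of cut as separating the master solution from an epigraph. Both ideas are used below, and neither originates here.

*2) Two-Stage RO Under DDU:* An $O(p)$ bound for a version with feasibility cuts only appears in [7]. Zeng and Wang [8] analyze related algorithms of column-and-constraint generation type. The only proof known to us of the theorem considered here is the one in [1]. After a chain of reformulations, it establishes a three-part lemma. That lemma requires an induction for the upper bounds, a contradiction argument for repeated feasibility multipliers, and a separate calculation for repeated optimality multipliers.

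### C. Contribution and Organization

*1) A Shorter Proof:* We prove the full theorem under the conditions used in [1], which are made explicit in Assumptions 1 and 2. The proof compares the master solution with an arbitrary robust feasible decision $x$. Taking $x$ to be the current iterate yields termination, and taking it to be an optimum yields the error bound. The gain over [1] is economy: the classical argument is shown to suffice, and no new convergence principle is claimed.

*2) Sharpness:* Under the same assumptions, the bound $p+q$ is attained for arbitrarily large $p+q$. If non-vertex multipliers are allowed, the iteration count can be exponential in $p+q$.

Section II states the problem. Section III gives the algorithm and the theorem, Section IV contains the two examples, and Section V concludes. The theorem is proved in the Appendix, independently of Section IV.

*Notation:* We write $[n]=\{1,\dots,n\}$. The symbols $\mathbf 0$, $\mathbf 1$ and $e_i$ denote the zero, all-ones and unit vectors. Vector inequalities are componentwise.

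## II. PROBLEM FORMULATION

Let $X\subseteq\mathbb R^{n_R}\times\mathbb Z^{n_Z}$, let $f$ be real-valued, and let $h$ be vector-valued. The uncertainty set, the recourse set and the set of robust feasible decisions are

$$
\begin{aligned}
W(x)&=\{w: Gw\le g+h(x)\},\\
Y(x,w)&=\{y\ge\mathbf 0: Ax+By+Cw\le b\},\\
X_R&=\{x\in X: Y(x,w)\ne\emptyset\ \text{ for all } w\in W(x)\}.
\end{aligned}
$$

The problem is

$$\min_{x\in X_R}\ f(x)+S(x), \tag{1}$$

where

$$S(x)=\max_{w\in W(x)}\ \min_{y\in Y(x,w)}c^Ty. \tag{2}$$

The algorithm takes a tolerance $\varepsilon>0$ and a constant $M>0$ as input.

**Assumption 1:**

1. $W(x)$ and $Y(x,w)$ are bounded for all $x\in X$ and $w\in W(x)$.
2. Problem (1) has an optimal solution $x^*$ of finite value.
3. $S(x)\ge -M$ for all $x\in X_R$.

For $x\in X$, the set $W(x)$ is then a nonempty polytope. Indeed, if it were empty, $x$ would be robust feasible with value $-\infty$.

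**Remark 1 (Relation to the Original Hypotheses):** Item 1 is part of [1, Assumption 1], and item 2 is presupposed by the statement of [1, Theorem 1]. Item 3 quantifies the requirement in [1] that $M$ be sufficiently large. In that paper $X$ is bounded and $f$ is finite and convex. Hence $X$ meets finitely many integer slices, $f$ is continuous on each slice, and $\sup_X f<\infty$. On $X_R$ we have $S(x)\ge f(x^*)+S(x^*)-\sup_X f$, so every sufficiently large $M$ satisfies item 3. Convexity of $f$ and $X$ plays no further role.

## III. SOLUTION METHOD

### A. Equivalent Transformation

Define the dual polyhedra

$$\Pi=\{\pi: B^T\pi\le\mathbf 0,\ -\mathbf 1\le\pi\le\mathbf 0\},\qquad U=\{u: B^Tu\le c,\ u\le\mathbf 0\}. \tag{3}$$

Both lie in the nonpositive orthant. Thus neither contains a line, and $\mathbf 0$ is a vertex of $\Pi$.

We use three standard facts of linear programming [9, Chs. 7–8]. Put $P(d)=\{y\ge\mathbf 0: By\le d\}$.

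- *Farkas' lemma:* $P(d)\ne\emptyset$ if and only if $\pi^Td\le0$ for all $\pi\le\mathbf 0$ with $B^T\pi\le\mathbf 0$. By scaling, it suffices to test $\pi\in\Pi$.
- *Duality:* If $P(d)$ is nonempty and bounded, then $\min_{y\in P(d)}c^Ty=\max_{u\in U}u^Td$.
- *Vertices:* A polyhedron has finitely many vertices. If it contains no line, a linear function that has a maximum on it attains that maximum at a vertex.

For $x\in X$, set

$$\varphi(x,v)=\max_{w\in W(x)}v^T(b-Ax-Cw),\qquad R(x)=\max_{\pi\in\Pi}\varphi(x,\pi). \tag{4}$$

Apply the first two facts with $d=b-Ax-Cw$ and maximize over $w$. This gives

$$x\in X_R\iff R(x)\le 0, \tag{5}$$

$$S(x)=\max_{u\in U}\varphi(x,u)\quad\text{for } x\in X_R. \tag{6}$$

The maxima defining $R$ and $S$ are attained, because the multiplier can be restricted to finitely many vertices and $W(x)$ is compact.

### B. Modified Benders Decomposition Algorithm

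Given finite sets of stored multipliers $\widehat\Pi\subseteq\Pi$ and $\widehat U\subseteq U$, the master problem is

$$
\begin{aligned}
\min_{x\in X,\ \alpha\ge-M}\quad & f(x)+\alpha\\
\text{s.t.}\quad & \varphi(x,\pi)\le0, && \pi\in\widehat\Pi &&\text{(feasibility cuts)},\\
& \varphi(x,u)\le\alpha, && u\in\widehat U &&\text{(optimality cuts)}.
\end{aligned}\tag{7}
$$

**Algorithm 1** (Zhang *et al.* [1]). Start with $\widehat\Pi=\widehat U=\emptyset$. For $k=1,2,\dots$:

1. Compute a minimizer $(x^k,\alpha^k)$ of (7).
2. Find $\pi^k\in\Pi$ with $\varphi(x^k,\pi^k)=R(x^k)$. If $R(x^k)>0$, add $\pi^k$ to $\widehat\Pi$ and begin the next iteration.
3. Otherwise, find $u^k\in U$ with $\varphi(x^k,u^k)=S(x^k)$ and add it to $\widehat U$. If $|S(x^k)-\alpha^k|<\varepsilon$, stop and output $x^k$.

In [1] the test is written $|UB^k-LB^k|<\varepsilon$, with $UB^k=f(x^k)+S(x^k)$ and $LB^k=f(x^k)+\alpha^k$. This is the same test. The values that [1] assigns to $UB^k$ when $R(x^k)>0$ affect neither the iterates nor the output, so they are omitted.

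**Assumption 2:**

1. Each master problem encountered has a minimizer.
2. The multipliers $\pi^k$ and $u^k$ are chosen to be vertices of $\Pi$ and $U$, respectively.

**Remark 2 (Both Conventions Come From [1]):** Without item 1 the algorithm is undefined; see line 4 of [1, Algorithm 1]. Item 2 is used in [1, Lemma 2-b), c)], and Section IV-B shows that it cannot be dropped. It can always be enforced by fixing a worst-case $w$ and taking a vertex solution of the remaining linear program.

**Theorem 1:** *Suppose that Assumptions 1 and 2 hold, and let $p$ and $q$ be the numbers of vertices of $\Pi$ and $U$. Then Algorithm 1 stops at an iteration $k\le p+q$. Its output satisfies $x^k\in X\cap X_R$ and*

$$0\le f(x^k)+S(x^k)-f(x^*)-S(x^*)<\varepsilon .$$

By Remarks 1 and 2, this contains [1, Theorem 1]. The proof is given in the Appendix, and Table I compares it with the original.

**TABLE I. Comparison of the Two Proofs**

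| Step | Proof in [1] (its equation numbers) | Present proof |
|---|---|---|
| Lower bound | Reformulations (4), (5), (8), (31) | Substitute $(x,S(x))$ into the master problem |
| Upper bound | Induction over all iterations | Feasibility of the last iterate |
| Progress | Two arguments, each comparing two iterations, (32)–(39) | One argument within a single iteration |

## IV. EXAMPLES

Both examples belong to one family. Given a list $d^1,\dots,d^N\in\mathbb Z^{n+1}$, with coordinates indexed by $0,\dots,n$, set

$$
\begin{gathered}
X=[1,N],\qquad f(x)=x/N,\qquad W(x)=\{d^{\lfloor x\rfloor}\},\qquad c=1,\\
Y(x,w)=\{y\ge0: w_i\le y\le w_0\ \text{ for all } i\in[n]\}.
\end{gathered}\tag{8}
$$

Thus $A=0$, $b=\mathbf 0$, $B=(1,-1,\dots,-1)^T$ and $C=\operatorname{diag}(-1,1,\dots,1)$. The singleton $W(x)$ is described by the inequalities $\pm w\le\pm d^{\lfloor x\rfloor}$. Let $M$ be any positive integer and let $0<\varepsilon\le1$. Both lists below give instances that satisfy Assumption 1 as well as [1, Assumption 1].

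Write a multiplier as $-a$ and put $w=d^{\lfloor x\rfloor}$. Then $\varphi(x,-a)=\sum_{i\in[n]}a_iw_i-a_0w_0$, and

$$-\Pi=\Big\{a\ge\mathbf 0:\sum_{i\in[n]}a_i\le a_0\le1\Big\},\qquad -U=\Big\{a\ge\mathbf 0:\sum_{i\in[n]}a_i\le1+a_0\Big\}.$$

The vertices of $-\Pi$ are $\mathbf 0$, $e_0$ and $e_0+e_i$ for $i\in[n]$. Those of $-U$ are $\mathbf 0$ and $e_i$ for $i\in[n]$. Hence $p+q=2n+3$, and the nontrivial vertex cuts are

$$w_0\ge0,\qquad w_i\le w_0,\qquad \alpha\ge w_i,\qquad \alpha\ge0.$$

In both examples, the least $\alpha$ that the master problem allows at any given $x$ is an integer. Since $f$ varies by less than $1$, the master problem minimizes $\alpha$ first and $x$ second.

### A. Example 1: The Bound Is Attained

Take $n\ge1$ and $N=2n+2$, with the list in Table II. Direct substitution shows that each entry has a unique optimal vertex in the sub-problem that generates its cut.

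**TABLE II. Data for Example 1, Where $i\in[n]$**

| Index $j$ | Entry $d^j$ | Sub-problem value | Cut generated |
|---|---|---|---|
| $1$ | $-\mathbf 1$ | $R=1$ | $w_0\ge0$ |
| $1+i$ | $e_i$ | $R=1$ | $w_i\le w_0$ |
| $n+1+i$ | $2e_0+2e_i-\mathbf 1$ | $S=1$ | $\alpha\ge w_i$ |
| $2n+2$ | $2e_0-\mathbf 1$ | $S=0$ | $\alpha\ge0$ |

Each feasibility cut excludes only the entry that generated it. The cut $\alpha\ge w_i$ imposes $\alpha\ge1$ at its own entry and only $\alpha\ge-1$ at later entries. Therefore every iteration $k\le N$ has $x^k=k$ and $\alpha^k\le-1$, and does not stop. Iteration $N+1$ selects $(x,\alpha)=(N,0)$ and stops. The total is $2n+3=p+q$.

### B. Example 2: The Vertex Rule Cannot Be Dropped

Take $n=2s$ and $N=\binom{2s}{s}$, with $s\ge 2$. List the vectors $s\big(e_0+\sum_{i\in T}e_i\big)$ for all $s$-element sets $T\subseteq[n]$. Every $x$ is robust feasible, with $S(x)=s$.

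At the entry indexed by $T$, let the sub-problem return $u=-\frac1s\sum_{i\in T}e_i$. This multiplier is optimal but is not a vertex. At the entry indexed by $T'$, its cut reads $\alpha\ge|T\cap T'|$.

At the start of any iteration $k\le N$, some entry is still unvisited, and $\alpha=s-1$ is feasible there. Hence $\alpha^k\le s-1$, and the stopping test fails. The algorithm therefore takes more than $\binom{2s}{s}\ge2^s$ iterations, although $p+q=4s+3$.

**Remark 3 (Arbitrary Optimal Multipliers):** If only the vertex rule is removed, Theorem 1 remains true with $p$ and $q$ counting nonempty faces. Consider the multiplier added in a non-final iteration, together with its worst-case $w$. It maximizes $v\mapsto v^T(b-Ax^k-Cw)$, and so does every point of the smallest face containing it. As in the Appendix, all these points give cuts violated by $(x^k,\alpha^k)$. That face therefore contains no earlier multiplier of the same kind, and it is not the face $\{\mathbf 0\}$ of $\Pi$. The rest of the proof is unchanged.

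## V. CONCLUSIONS

Under Assumptions 1 and 2, the convergence theorem of [1] follows from linear programming duality and one comparison inequality, with the sharp bound $p+q$. Decision dependence enters only through the function $\varphi$, and it does not change the finite set of multipliers that index the cuts. The result counts iterations and gives no bound on the cost of solving the master problem or the sub-problems.

## APPENDIX

*Proof of Theorem 1:* Let $x\in X_R$. By (5), (6) and $S(x)\ge-M$, the pair $(x,S(x))$ is feasible for every master problem. Hence, at every iteration $k$,

$$f(x^k)+\alpha^k\le f(x)+S(x)\qquad\text{for all } x\in X_R. \tag{9}$$

Suppose iteration $k$ does not stop. Then either $\varphi(x^k,\pi^k)=R(x^k)>0$, or $x^k\in X_R$ and $S(x^k)\ne\alpha^k$. In the latter case, (9) with $x=x^k$ gives $\varphi(x^k,u^k)=S(x^k)>\alpha^k$. Either way, $(x^k,\alpha^k)$ violates the cut just added. It satisfies all earlier cuts, so this cut is new. There are $p+q$ vertex cuts, and the one for $\pi=\mathbf 0$ reads $0\le0$ and is never violated. Thus at most $p+q-1$ iterations fail to stop.

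At the iteration $k\le p+q$ that stops, $R(x^k)\le0$, so $x^k\in X_R\subseteq X$ by (5). Optimality of $x^*$, inequality (9) with $x=x^*$, and the stopping test give, in that order,

$$0\le f(x^k)+S(x^k)-f(x^*)-S(x^*)\le S(x^k)-\alpha^k<\varepsilon. \qquad\blacksquare$$
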